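\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\cI}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\slope}{\mathtt{slope}}
\newcommand{\bitan}{\mathtt{bitan}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\title{A Short Correctness Proof for the Continuous Graham Scan\\ Via Leftmost Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
{\small
Convex relaxations of Kolmogorov--Arnold Networks with polynomial components can be assembled from convex envelopes of univariate polynomials. Li, Ovalle, Poczos, Laird, Grossmann and Pe\~na showed that a continuous version of the Graham Scan finds the envelope of a degree-$n$ polynomial with $O(n)$ bitangent computations. We give a short, self-contained proof of their theorem, for the same algorithm and with the same running time. It rests on one observation: for any line, the scan never discards the leftmost point at which the polynomial minus the line is smallest. It follows that the output is a maximum of lines lying below the polynomial. The proof needs no induction over partial envelopes and no analysis of the junctions between pieces.
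\par}

\section{Introduction}

Branch-and-bound methods for nonconvex optimization draw their lower bounds from convex relaxations, and the best relaxation of a function is its convex envelope. A Kolmogorov--Arnold Network \cite{liu} is built from sums of univariate functions, so it can be relaxed one function at a time. For polynomial components, Li et al.\ \cite{li} do this with the \emph{Continuous Graham Scan}. It is the stack algorithm of Graham \cite{graham}, in the left-to-right form of Andrew \cite{andrew}, with convex arcs in place of points and bitangents in place of segments. Their main theorem \cite[Theorem~11]{li} states that the scan yields the exact envelope and bounds its running time.

Related algorithms have a long history. Hulls of curved planar objects are computed in \cite{svw,bk}. Envelopes of piecewise quadratic functions are computed by a sweep or by conjugation in \cite{gl}; see also the recursion in \cite[Section~6.3]{moehle} and the merging lemma in \cite[Section~2.2]{dpk}. The usual way to justify a sweep is to show that each update preserves a geometric description of the part already processed. The proof in \cite{li} takes this route. It establishes a single-crossing property of conjugates (Lemma~4), extends bitangents across concave gaps (Corollary~5), and merges the bitangents of three intervals (Lemma~8). It then carries the resulting inequalities through both loops by induction (Lemma~10), and obtains convexity from derivative estimates at the junctions (Lemma~9).

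Our proof uses none of these five steps. We fix a line $l$ and follow one point, the leftmost minimizer of $p-l$. Its interval is never discarded, and the slope of $l$ determines which surviving interval it is. Hence $l\le p$ can be tested on that interval alone (Lemma~\ref{lem:test}). Every bitangent and tangent of the output passes the test, and this proves the theorem. Ties between slopes, which the algorithm permits but \cite[Lemma~8]{li} excludes, need no separate treatment.

Several ingredients are borrowed. The algorithms, the count of stack operations, and the easy inequality \eqref{eq:upper} below come from \cite{li}. For finite point sets it is a familiar fact that the Graham Scan never discards an extreme point. Arguments that treat one direction or one threshold at a time appear in the verification of Andrew's algorithm by support-function invariants \cite{rhq} and in the analysis of isotonic regression \cite{jmz}. Our contribution is to show that the survival of a single minimizer suffices for the continuous scan, including the convexity of its output.

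Section~\ref{sec:background} fixes the setting and records the inequality used throughout. Section~\ref{sec:scan} presents the algorithm and proves the theorem, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

\subsection{Assumptions}

Let $p$ be a real polynomial of degree $n$ and let $\cI=[x_L,x_U]$. We take $n\ge2$, since for affine $p$ the scan does nothing and its output is $p$.

Running times refer to the model of \cite[Section~2.1 and Theorem~7]{li}. The interval $\cI$ has length $O(1)$, a number $\mathcal L\ge1$ bounds $|p'|$ on $\cI$, and $\epsilon\in(0,1/2]$ is the working precision. Arithmetic operations have unit cost, so evaluating $p$, $p'$ or $p''$ costs $O(n)$. A number located to precision $\epsilon$ is treated as exact. Thus, as in \cite{li}, correctness concerns exact bitangents, and the time bound counts operations without tracking rounding errors.

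\subsection{Notation}

\begin{enumerate}
\item The \textbf{convex envelope} of $p$ over $\cI$ is the greatest convex function $g$ on $\cI$ with $g\le p$.
\item A \textbf{line} is an affine function. A line $l$ \textbf{supports} $p$ on a set $A$ if $l\le p$ on $A$ and $l(x)=p(x)$ for some $x\in A$. Such an $x$ is a \textbf{contact point}.
\item For $x<y$, the chord slope is $p[x,y]:=(p(y)-p(x))/(y-x)$.
\item For a compact interval $A$, put $p|_A^*(s):=\max_{x\in A}\{sx-p(x)\}$.
\item For sets, $A<B$ means that every point of $A$ is smaller than every point of $B$.
\end{enumerate}

\subsection{Motivation: Supporting Lines and Chords}

The scan makes its decisions by comparing slopes of supporting lines, and these slopes are controlled by chords. Suppose $l$ supports $p$ on $A$ with contact point $x$, and let $y\in A$. Dividing $l(y)-l(x)\le p(y)-p(x)$ by $y-x$ gives
\begin{equation}\label{eq:chord}
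\slope(l)\le p[x,y]\quad\text{if }x<y,
\qquad\qquad
p[y,x]\le\slope(l)\quad\text{if }y<x.
\end{equation}

\section{Continuous Graham Scan and the Convex Envelope}\label{sec:scan}

The first two subsections define the subroutines and bound their cost. The correctness argument is in the third.

\subsection{Computing the Convex Intervals}

The set $\{x\in(x_L,x_U):p''(x)<0\}$ consists of $k\le n-1$ disjoint open intervals, because $p''$ has at most $n-2$ roots.

\begin{defn}
The \textbf{convex intervals} of $p$ are the compact intervals $I_0<\dots<I_k$, possibly single points, that remain when this set is removed from $\cI$.
\end{defn}

We have $x_L\in I_0$ and $x_U\in I_k$. Also $p$ is strictly convex on each $I_i$, since $p''$ is nonnegative in its interior and has finitely many zeros.

The proof of \cite[Theorem~11]{li} does not charge for finding these intervals. A reader who likewise regards them as given may skip the next lemma, which uses a classical method to fit their cost within the overall bound.

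\begin{lemma}\label{lem:intervals}
The convex intervals can be computed in $O(n^2\log(1/\epsilon))$ time.
\end{lemma}
\begin{proof}
Starting from $f_0=p''$ and $f_1=p'''$, Euclid's algorithm computes the divisions $f_{j-1}=q_jf_j-f_{j+1}$, ending at $f_{m+1}=0$, in $O(n^2)$ operations. Let $V(x)$ count the sign changes, ignoring zeros, in the values at $x$ of the polynomials $g_j=f_j/f_m$, $0\le j\le m$. Sturm's theorem (see, e.g., \cite{eberl}) states that $p''$ has exactly $V(u)-V(v)$ distinct roots in $(u,v]$. Since $\sum_j\deg q_j\le n$, the recurrence $g_{j-1}=q_jg_j-g_{j+1}$ with $g_m=1$ and $g_{m+1}=0$ evaluates $V(x)$ in $O(n)$ operations. Bisection on $V$ therefore locates the roots in $\cI$, in order, at a cost of $O(n\log(1/\epsilon))$ each. One evaluation of $p''$ in each gap then identifies the intervals to remove.
\end{proof}

\subsection{Computing the Bitangents}

\begin{defn}
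For convex intervals $A<B$, the \textbf{bitangent} $\bitan_p(A,B)$ is the line that supports $p$ both on $A$ and on $B$.
\end{defn}

The line of slope $s$ that supports $p$ on $A$ is $x\mapsto sx-p|_A^*(s)$. So bitangents correspond to zeros of
\[
D(s):=p|_B^*(s)-p|_A^*(s).
\]
Algorithm~\ref{alg:bitan} searches for such a zero. It is \cite[Algorithm~4]{li}, with the sign of the intercept as in \cite[Lemma~4(b)]{li}.

\begin{algorithm}[H]
\caption{Bitangent by Bisection \cite{li}}\label{alg:bitan}
\begin{algorithmic}
\State Starting from $m=-1$ and $M=1$, double $m$ until $D(m)\le0$ and double $M$ until $D(M)\ge0$
\While{$M-m>\epsilon/2$}
  \State $s\gets(m+M)/2$
  \State \textbf{if} $D(s)\ge0$ \textbf{then} $M\gets s$ \textbf{else} $m\gets s$
\EndWhile
\State \Return the line $x\mapsto sx-p|_A^*(s)$ for $s=(m+M)/2$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bitan}
The bitangent exists and is unique. Algorithm~\ref{alg:bitan} finds it, together with its contact points, in $O(n\log(1/\epsilon)\log(\mathcal L/\epsilon))$ time.
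\end{lemma}
\begin{proof}
The function $D$ is continuous, being a difference of finite convex functions on $\R$. On $\cI$, the function $sx-p(x)$ is nonincreasing if $s\le-\mathcal L$ and nondecreasing if $s\ge\mathcal L$. In these two cases $D(s)\le0$ and $D(s)\ge0$, respectively. Hence the doubling stops with $M-m\le4\mathcal L$. From then on $D(m)\le0\le D(M)$, so $[m,M]$ always contains a zero of $D$. Thus a bitangent exists, and $O(\log(\mathcal L/\epsilon))$ evaluations of $D$ locate its slope. Each evaluation maximizes the concave function $sx-p(x)$ on $A$ and on $B$, which takes $O(n\log(1/\epsilon))$ time by bisection on the sign of $s-p'(x)$. At the final slope these maximizers are the contact points.

If $l$ and $\tilde l$ are bitangents, take a contact point $x\in A$ of $l$ and a contact point $y\in B$ of $\tilde l$. By \eqref{eq:chord}, $\slope(l)\le p[x,y]\le\slope(\tilde l)$. By symmetry the slopes are equal, so $l=\tilde l$.
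\end{proof}

\subsection{The Scan and Its Correctness}

Algorithm~\ref{alg:scan} is \cite[Algorithm~5]{li}. For $a<b$ we abbreviate $\sigma_{ab}:=\slope(\bitan_p(I_a,I_b))$.

\begin{algorithm}[H]
\caption{Continuous Graham Scan \cite{li}}\label{alg:scan}
\begin{algorithmic}
\State Find the convex intervals $I_0,\dots,I_k$, and let $S$ be an empty stack
\For{$i=0,\dots,k-1$}
  \State $l\gets\bitan_p(I_i,I_{i+1})$
  \While{$S$ is nonempty and $\slope(\mathtt{top}(S))\ge\slope(l)$}
    \State pop the top bitangent of $S$, and let $I_a$ be its left interval
    \State $l\gets\bitan_p(I_a,I_{i+1})$
  \EndWhile
  \State push $l$ onto $S$
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

The lines in $S$, followed by $l$, join consecutive members of a list of convex intervals that starts with $I_0$. Each pass of the outer loop appends $I_{i+1}$ to this list. Each pass of the inner loop \emph{discards} the middle one of its last three members $I_a<I_b<I_c$, and this happens only when
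\begin{equation}\label{eq:discard}
\sigma_{ab}\ge\sigma_{bc}.
\end{equation}
Let $J_1<\dots<J_{r+1}$ be the intervals that are never discarded, so that $J_1=I_0$ and $J_{r+1}=I_k$. The output consists of the lines $l_t:=\bitan_p(J_t,J_{t+1})$ for $1\le t\le r$. A line is pushed only onto an empty stack or onto a line of smaller slope, so the slopes $s_t:=\slope(l_t)$ satisfy
\[
-\infty=:s_0<s_1<\dots<s_r<s_{r+1}:=+\infty.
\]

\begin{lemma}[One interval suffices]\label{lem:test}
Let $1\le t\le r+1$, and let $l$ be a line whose slope $s$ satisfies $s_{t-1}<s\le s_t$. If $l\le p$ on $J_t$, then $l\le p$ on $\cI$.
\end{lemma}
\begin{proof}
Let $z$ be the leftmost minimizer of $p-l$ on $\cI$. For $y\in\cI$ this means that $p[y,z]<s$ if $y<z$, and $s\le p[z,y]$ if $z<y$. Either $z$ is an endpoint of $\cI$ or $p''(z)\ge0$, so $z$ lies in some convex interval $I_b$. Apply \eqref{eq:chord} to the bitangent of $I_b$ and any other convex interval, using its contact point $y$ in the other interval. This gives
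\begin{equation}\label{eq:sandwich}
\sigma_{ab}\le p[y,z]<s\quad\text{for }a<b,
\qquad\qquad
s\le p[z,y]\le\sigma_{bc}\quad\text{for }c>b.
\end{equation}
So \eqref{eq:discard} never holds for $I_b$, and $I_b=J_u$ for some $u$. Applied to the neighbors of $J_u$ in the final list, \eqref{eq:sandwich} gives $s_{u-1}<s\le s_u$, which forces $u=t$. Thus $z\in J_t$, and $\min_{\cI}(p-l)=p(z)-l(z)\ge0$.
\end{proof}

We now form the function defined in \cite[equation~(13)]{li}. Let $x_t^L\in J_t$ and $x_t^U\in J_{t+1}$ be contact points of $l_t$. For $2\le t\le r$ we have $x_{t-1}^U\le x_t^L$, since otherwise \eqref{eq:chord} on $J_t$ would give $s_t\le p[x_t^L,x_{t-1}^U]\le s_{t-1}$. The intervals $[x_t^L,x_t^U]$ thus run from left to right and can share only endpoints, at which $l_t=p$. So we may define
\begin{equation}\label{eq:env}
e_{\cI}p(x):=
\begin{cases}
l_t(x)&\text{if }x\in[x_t^L,x_t^U]\text{ for some }t\in\{1,\dots,r\},\\
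p(x)&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}[{Li et al.\ \cite[Theorem~11]{li}}]\label{thm:main}
The function $e_{\cI}p$ in \eqref{eq:env} is the convex envelope of $p$ over $\cI$. Once it has the convex intervals, Algorithm~\ref{alg:scan} makes $O(n)$ calls to $\bitan$ and $O(n)$ other operations. Its total running time is $O(n^2\log(1/\epsilon)\log(\mathcal L/\epsilon))$.
\end{theorem}
\begin{proof}
There are $k<n$ pushes and at most $k$ pops. Each accounts for one call to $\bitan$ and $O(1)$ other operations. Lemmas~\ref{lem:intervals} and~\ref{lem:bitan} now give the running time.

Write $e=e_{\cI}p$. If $g\le p$ is convex, then $g-l_t$ is convex and is nonpositive at $x_t^L$ and $x_t^U$, hence also between them. Everywhere else $g\le p=e$. Therefore
\begin{equation}\label{eq:upper}
g\le e\quad\text{for every convex function }g\le p\text{ on }\cI.
\end{equation}
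We next find, for each $x\in\cI$, a line $h_x$ with $h_x\le p$ on $\cI$ and $h_x(x)=e(x)$.

\medskip
\textbf{Case 1:} $x\in[x_t^L,x_t^U]$ for some $t$. Take $h_x=l_t$. It has slope $s_t$ and lies below $p$ on $J_t$, so Lemma~\ref{lem:test} applies.

\medskip
\textbf{Case 2:} $x$ lies in none of these intervals. Then for some $t$ we have $x\in J_t$, with $x_{t-1}^U<x$ if $t>1$, and $x<x_t^L$ if $t\le r$. Let $h_x$ be the tangent to $p$ at $x$, which lies below $p$ on $J_t$ by convexity. By \eqref{eq:chord} and the strict convexity of $p$ on $J_t$,
\[
s_{t-1}\le p[x_{t-1}^U,x]<p'(x)\quad\text{if }t>1,
\qquad\qquad
p'(x)<p[x,x_t^L]\le s_t\quad\text{if }t\le r.
\]
Hence $s_{t-1}<p'(x)<s_t$, and Lemma~\ref{lem:test} applies again.

\medskip
By \eqref{eq:upper}, each $h_x$ lies below $e$, and it equals $e$ at $x$. So $e=\max_{x\in\cI}h_x$ is convex and $e\le p$. By \eqref{eq:upper}, it is the greatest such function.
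\end{proof}

\section{Conclusions}\label{sec:conclusions}

The correctness of the Continuous Graham Scan follows from the chord inequality \eqref{eq:chord} and two features visible in the pseudocode: an interval is discarded only under condition \eqref{eq:discard}, and the final slopes increase. The order of the discards played no part. One may therefore start from the full list $I_0,\dots,I_k$ and, in any order, discard the middle one of three consecutive intervals satisfying \eqref{eq:discard}. When no such triple remains, \eqref{eq:env} is the convex envelope.

\begin{thebibliography}{99}
\small

\bibitem{andrew}
A.~M. Andrew. Another efficient algorithm for convex hulls in two dimensions. \emph{Information Processing Letters}, 9(5):216--219, 1979.

\bibitem{bk}
C.~Bajaj and M.-S. Kim. Convex hulls of objects bounded by algebraic curves. \emph{Algorithmica}, 6:533--553, 1991.

\bibitem{dpk}
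A.~Del Pia and A.~Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.

\bibitem{eberl}
M.~Eberl. A decision procedure for univariate real polynomials in Isabelle/HOL. In \emph{Certified Programs and Proofs (CPP)}, 2015.

\bibitem{gl}
B.~Gardiner and Y.~Lucet. Convex hull algorithms for piecewise linear-quadratic functions in computational convex analysis. \emph{Set-Valued and Variational Analysis}, 18(3--4):467--482, 2010.

\bibitem{graham}
R.~L. Graham. An efficient algorithm for determining the convex hull of a finite planar set. \emph{Information Processing Letters}, 1:132--133, 1972.

\bibitem{jmz}
A.~I. Jordan, A.~M\"uhlemann, and J.~F. Ziegel. Optimal solutions to the isotonic regression problem. arXiv:1904.04761, 2019.

\bibitem{li}
O.~Li, D.~Ovalle, B.~Poczos, C.~D. Laird, I.~E. Grossmann, and J.~Pe\~na. Efficient convexification of Kolmogorov--Arnold networks with polynomial functional forms via a continuous Graham scan approach. arXiv:2604.03871, 2026.

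\bibitem{liu}
Z.~Liu et al. KAN: Kolmogorov--Arnold networks. arXiv:2404.19756, 2024.

\bibitem{moehle}
N.~Moehle, J.~Gindi, S.~Boyd, and M.~J. Kochenderfer. Portfolio construction as linearly constrained separable optimization. arXiv:2103.05455, 2021.

\bibitem{rhq}
A.~F. Ramos, D.~B. Hulak, and R.~J.~G.~B. de Queiroz. Andrew's monotone chain convex hull algorithm. \emph{Archive of Formal Proofs}, 2026.

\bibitem{svw}
A.~A. Sch\"affer and C.~J. Van Wyk. Convex hulls of piecewise-smooth Jordan curves. \emph{Journal of Algorithms}, 8(1):66--94, 1987.

\end{thebibliography}
\end{document}
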